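# Ellipticity and convex programming in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programs in $W^{k,p}(\Omega)$, with $\Omega$ bounded and no boundary conditions, under the pointwise constraint $D^ku(x)\in K$. Suppose that the closed convex set $K$ has interior points and that its normal vectors form a closed set; the latter holds for polyhedra, cones and compact sets. For every finite $p$ above a threshold depending on $K$, we prove that an explicit algebraic condition on $K$, of ellipticity type, is necessary and sufficient for the Lagrange multipliers rule with multipliers in the dual Lebesgue space. It is also equivalent to Tiba's error bound on bounded sets, to the global error bound and to Robinson's condition. The main tool is a lower $L^q$ estimate, for $q>1$ close to $1$, for singular integrals acting on functions with values in any pointed closed convex cone that meets the kernels of the symbol only at zero.

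We also treat lower order terms and mixed constraints in optimal control, under a pointwise Slater assumption.

# 1 Introduction

Let $\Omega\subset R^n$ be nonvoid, bounded and open, let $1<p<\infty$, $1/p+1/q=1$, and let $H=W^{k,p}(\Omega;R^d)$, $k\ge1$. The derivative $D^ku$ takes values in the Euclidean space $V$ of symmetric $k$-linear maps from $R^n$ to $R^d$. Given a nonvoid closed convex set $K\subset V$ and a convex continuous function $g:H\to R$, we consider the problem

$$\text{Minimize }\{g(u)\} \tag{1.1}$$

subject to

$$D^ku(x)\in K\quad\text{a.e. in }\Omega. \tag{1.2}$$

This covers constraints on gradients, strains and Hessians, as well as systems of linear differential inequalities of order $k$ with constant coefficients and no lower order terms. The feasible set $C$ has empty interior unless $K=V$. It is the zero set of the convex continuous function

$$h(u)=\|\operatorname{dist}(D^ku,K)\|_p. \tag{1.3}$$

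Let $D^*:L^q(\Omega;V)\to H^*$ be the adjoint of $D^k$, and let $N_K(z)$ be the normal cone to $K$ at $z$. Since $h(u)$ is the distance from $D^ku$ to $L^p(\Omega;K)$, the chain rule shows that the cone generated by $\partial h(u)$ at $u\in C$ is

$$N(u)=\{D^*\sigma;\ \sigma\in L^q(\Omega;V),\ \sigma(x)\in N_K(D^ku(x))\text{ a.e.}\}. \tag{1.4}$$

We put $N(u)=\emptyset$ outside $C$. We say that the *Lagrange multipliers rule* holds if, for every $g$ and every solution $\bar u$ of (1.1), (1.2),

$$0\in\partial g(\bar u)+N(\bar u). \tag{1.5}$$

For abstract convex inequalities, Tiba [17] proposed the constraint qualification

$$\forall M\subset H\text{ bounded},\ \exists c_M>0:\quad h(u)\ge c_M\operatorname{dist}(u,C),\quad\forall u\in M\setminus C. \tag{1.6}$$

He showed that it makes $N$ maximal monotone and yields the multipliers rule, and he proved converses under smoothness assumptions on $h$; see also Tiba and Zălinescu [18]. Li [10] obtained a converse for finitely many differentiable convex inequalities. There is no general converse, even in finite dimension, by an example of Bauschke, Borwein and Tseng [2]. Condition (1.6) does not require interior points, which makes it attractive in function spaces. These results, however, do not tell for which $K$ the constraint (1.2) satisfies it, or whether it is then necessary.

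We answer both questions for large $p$ and for a wide class of sets $K$. Let $K_\infty$ be the recession cone of $K$. For $\xi\in R^n\setminus\{0\}$, let $V_\xi=\{a\otimes\xi^{\otimes k};\ a\in R^d\}$ be the space of $k$-th derivatives of plane waves in the direction $\xi$. Our condition is

$$K_\infty+V_\xi=V,\quad\forall\xi\ne0. \tag{1.7}$$

Call a cone in $V$ *elliptic* if none of its nonzero elements is orthogonal to any $V_\xi$. By polarity, (1.7) says that $K_\infty^\circ$ is elliptic. This cone is the closure of the set $\mathcal N(K)=\bigcup_{z\in K}N_K(z)$ of all normals to $K$, Rockafellar [12, Corollary 14.2.1 and Theorem 23.4].

Our main result is Theorem 4.2. *If $\operatorname{int}K\ne\emptyset$ and $\mathcal N(K)$ is closed, then for every finite $p$ above a threshold depending on $K$, the multipliers rule, (1.6) and (1.7) are equivalent.* They are also equivalent to the global error bound, to the condition of Robinson [11] and to the maximal monotonicity of $N$. The set $\mathcal N(K)$ is closed whenever $K$ is the sum of a compact convex set and a closed convex cone. The sufficiency of (1.7) needs neither of the two assumptions on $K$. We do not treat boundary conditions, and we decide the case of small $p$ only for special sets $K$.

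Sufficiency rests on the estimate $\|\sigma\|_q\le c\|D^*\sigma\|$ for fields with values in an elliptic closed convex cone. De Philippis and Rindler [5] proved that, under a linear differential constraint, the singular part of a measure takes only nonelliptic directions. Their theorem gives integrability, but no exponent $q>1$. Gennaioli and Rindler [8] describe the concentrations of sequences under such constraints. Higher integrability is known for cones of positive definite matrices, through the work of Fabes and Stroock [6], Caffarelli [4] and Serre [14]. It is known for cones close to an elliptic subspace, Arroyo-Rabasa et al. [1], and for further classes of cones and operators, Guerra, Raiţă and Schrecker [9], who show that the exponent depends on the cone. To our knowledge, the estimate for an arbitrary elliptic convex cone and the necessity of (1.7) are new.

Section 2 proves the estimate for general singular integrals. Section 3 deduces the error bound and the multipliers rule, and Section 4 proves the converse. Section 5 deals with lower order terms, and Section 6 contains examples and a control problem.

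We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean products and norms, $\|\cdot\|_p$ for Lebesgue norms and $|E|$ for Lebesgue measure. The usual norm of $H$ and its dual norm are both denoted by $\|\cdot\|$. The polar of a cone $\Gamma$ is $\Gamma^\circ=\{z;\ \langle A,z\rangle\le0,\ \forall A\in\Gamma\}$, and $I_C$ is the indicator function of $C$.

# 2 Singular integrals and convex cones

In this section, $V$ is any Euclidean space and functions are defined on $R^n$. A *symbol* is a complex matrix valued function $m$, smooth on $R^n\setminus\{0\}$ and positively homogeneous of degree zero. The Fourier multiplier $m(D)$ is bounded on $L^q$ for $1<q<\infty$, Stein [15, Ch. IV].

**Theorem 2.1** *Let $\Gamma\subset V$ be a closed convex cone containing no line, and let $m$ be a symbol such that*

$$m(\xi)A\ne0,\quad\forall\xi\ne0,\ \forall A\in\Gamma\setminus\{0\}. \tag{2.1}$$

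*There is $q_0>1$ such that, for $1<q<q_0$,*

$$\|\sigma\|_q\le c_q\|m(D)\sigma\|_q,\quad\forall\sigma\in L^q(R^n;\Gamma). \tag{2.2}$$

We may suppose $\Gamma\neq\{0\}$. Fix $e\in V$ with $\langle e,A\rangle\ge|A|$ on $\Gamma$. The base $B=\{A\in\Gamma;\ \langle e,A\rangle=1\}$ is a compact subset of the unit ball.

Let $P_t$ be the Poisson kernel, with Fourier transform $e^{-t|\xi|}$, and write $f_t=P_t*f$. By $\nabla f_t(x)$ we mean the gradient of the harmonic extension in all $n+1$ variables, evaluated at $(x,t)$. Let $E_{x,t}$ denote the mean with respect to the probability measure $P_t(x-y)\,dy$. Thus $E_{x,t}f_t=f_{2t}(x)$.

We need three lemmas. The first is the classical Hardy–Stein identity, compare [15, Ch. IV].

**Lemma 2.1** *If $q>1$ and $\rho\in L^q$ is nonnegative and not zero, then*

$$\|\rho\|_q^q=q(q-1)\int_0^\infty\!\!\int_{R^n}t\,\rho_t^{q-2}|\nabla\rho_t|^2\,dx\,dt. \tag{2.3}$$

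**Proof** The derivatives of order $j$ of $P_t(x)$ in $(x,t)$ are bounded by $c_jt^{-j}P_t(x)$. Hence $I(t)=\int\rho_t^q\,dx$ may be differentiated under the integral sign, $|tI'(t)|\le cI(t)$, and $\int\Delta_x(\rho_t^q)\,dx=0$. Harmonicity gives

$$I''(t)=q(q-1)\int\rho_t^{q-2}|\nabla\rho_t|^2\,dx.$$

Since $I(t)\to0$ at infinity, $I(\varepsilon)=\int_\varepsilon^\infty(t-\varepsilon)I''(t)\,dt$. Let $\varepsilon\to0$.

□

**Lemma 2.2** *Let $a$ be a symbol. For every $f\in L^q$, $1<q<\infty$, and every constant vector $b$,*

$$t\,|\nabla(a(D)f)_{2t}(x)|\le c_a\,E_{x,t}|f_t-b|. \tag{2.4}$$

*The constant $c_a$ is independent of $q$ and is controlled by finitely many derivatives of $a$ on the unit sphere.*

**Proof** Each component of $t\nabla(a(D)f)_{2t}$ is the convolution of $f_t$ with $t^{-n}\kappa(\cdot/t)$, where $\hat\kappa(\xi)$ is $i\xi_la(\xi)e^{-|\xi|}$ or $-|\xi|a(\xi)e^{-|\xi|}$. Decompose $\hat\kappa$ by a smooth dyadic partition of unity. Integration by parts bounds the inverse transform of the piece supported in $2^{j-1}\le|\xi|\le2^{j+1}$ by

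$$c\,2^{j(n+1)}\exp(-2^{j-2})\,(1+2^j|x|)^{-n-2}.$$

Summing over all integers $j$, we get $|\kappa(x)|\le c(1+|x|)^{-n-1}\le c'P_1(x)$. Moreover $\int\kappa=\hat\kappa(0)=0$, so $f_t$ may be replaced by $f_t-b$ in the convolution.

□

**Lemma 2.3** *Let $1<q\le2$ and $\Psi(A)=\langle e,A\rangle^{q-2}|A|^2$. Let $X$ be a bounded random vector in $\Gamma\setminus\{0\}$, let $r=\langle e,X\rangle$, and denote the means by $\bar X$, $\bar r$. With $\nu=\bar X/\bar r\in B$, we have*

$$\bar r^{\,q-2}\big(E|X-r\nu|\big)^2\le(1+|e|)^2\big(E\Psi(X)-\Psi(\bar X)\big). \tag{2.5}$$

*For any bounded random vector $Y$ with mean $\bar Y$, we have*

$$\big(E|Y-\bar Y|\big)^2\le\frac4{q-1}\big(E|Y|\big)^{2-q}\big(E|Y|^q-|\bar Y|^q\big). \tag{2.6}$$

**Proof** Put $Z=r^{q/2-1}X-r^{1-q/2}\,\bar r^{\,q-2}\bar X$. Jensen's inequality gives $Er^{2-q}\le\bar r^{\,2-q}$, so

$$E|Z|^2=E\Psi(X)-2\Psi(\bar X)+\bar r^{\,2q-4}|\bar X|^2Er^{2-q}\le E\Psi(X)-\Psi(\bar X).$$

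The linear map $A\mapsto A-\langle e,A\rangle\nu$ has norm at most $1+|e|$ and annihilates $\bar X$. It therefore sends $Z$ to $r^{q/2-1}(X-r\nu)$. Hence

$$E|X-r\nu|\le(1+|e|)\,E\big(r^{1-q/2}|Z|\big)\le(1+|e|)\,\bar r^{\,1-q/2}\big(E|Z|^2\big)^{1/2},$$

and (2.5) follows.

The Hessian of $y\mapsto|y|^q$ is at least $q(q-1)|y|^{q-2}$ times the identity. Put $s=|Y|+|\bar Y|$. Taylor's formula gives

$$E|Y|^q-|\bar Y|^q\ge\frac{q(q-1)}2E\big(s^{q-2}|Y-\bar Y|^2\big),$$

where the integrand is zero if $s=0$. The Cauchy–Schwarz inequality and $Es^{2-q}\le(2E|Y|)^{2-q}$ now give (2.6).

□

**Proof of Theorem 2.1** Let $1<q\le2$ and $\sigma\in L^q(R^n;\Gamma)$, $\sigma\ne0$. Put $\rho=\langle e,\sigma\rangle\ge|\sigma|$ and $f=m(D)\sigma$. Then $\rho_t>0$ everywhere, and $\sigma_t$ takes values in $\Gamma$ by convexity. We suppose at first that, for some $M>0$,

$$|f|\le M\rho\quad\text{a.e.} \tag{2.7}$$

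For $A\in B$, define the row vector $a_A(\xi)=|m(\xi)A|^{-2}(m(\xi)A)^*$. By (2.1) and compactness, these are symbols whose derivatives on the unit sphere are bounded uniformly in $A$. Since $a_A(\xi)m(\xi)A=1$, we have

$$\rho=a_A(D)f-(a_Am)(D)(\sigma-\rho A).$$

Lemma 2.2 yields

$$t|\nabla\rho_{2t}(x)|\le c_0\big(E_{x,t}|f_t-f_{2t}(x)|+E_{x,t}|\sigma_t-\rho_tA|\big) \tag{2.8}$$

for all $x$, $t$ and $A\in B$, with $c_0$ depending only on $m$ and $B$.

At each $(x,t)$ we choose $A=\sigma_{2t}(x)/\rho_{2t}(x)$ in (2.8), and we apply Lemma 2.3 to $X=\sigma_t$ and $Y=f_t$. By (2.7), $E_{x,t}|f_t|\le M\rho_{2t}(x)$. Setting

$$\Theta(x,t)=(1+|e|)^2\Psi(\sigma_t(x))+\frac{4M^{2-q}}{q-1}|f_t(x)|^q,$$

we obtain

$$t^2\rho_{2t}(x)^{q-2}|\nabla\rho_{2t}(x)|^2\le2c_0^2\big(E_{x,t}\Theta(\cdot,t)-\Theta(x,2t)\big). \tag{2.9}$$

Let $J(t)=\int\Theta(x,t)\,dx$. Since $\Psi(\sigma_t)\le\rho_t^q$,

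$$0\le J(t)\le J_*:=(1+|e|)^2\|\rho\|_q^q+\frac{4M^{2-q}}{q-1}\|f\|_q^q.$$

The integral in $x$ of the right side of (2.9) is $2c_0^2(J(t)-J(2t))$. For $0<\alpha<\beta$,

$$\int_\alpha^\beta\big(J(t)-J(2t)\big)\frac{dt}t=\int_\alpha^{2\alpha}J\,\frac{dt}t-\int_\beta^{2\beta}J\,\frac{dt}t\le J_*.$$

We integrate (2.9) against $dx\,dt/t$ and use (2.3) with $2t$ as the variable. This gives

$$\|\rho\|_q^q\le8q(q-1)c_0^2J_*\le16c_0^2(1+|e|)^2(q-1)\|\rho\|_q^q+64c_0^2M^{2-q}\|f\|_q^q.$$

Choose $q_0\in\,]1,2]$ with $16c_0^2(1+|e|)^2(q_0-1)\le1/2$. This choice does not depend on $M$. For $1<q<q_0$, we conclude that (2.7) implies

$$\|\rho\|_q^q\le128c_0^2M^{2-q}\|f\|_q^q. \tag{2.10}$$

To remove (2.7), we use a device of Rubio de Francia [13]. Fix $A_0\in B$, and let $M$ be twice the norm of $m(D)$ on $L^q$. The map

$$G\mapsto M^{-1}|m(D)(\sigma+GA_0)|$$

is a contraction with constant $1/2$ on the nonnegative functions of $L^q$. Let $G$ be its fixed point and put $\tilde\sigma=\sigma+GA_0\in L^q(R^n;\Gamma)$. Then

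$$|m(D)\tilde\sigma|=MG\le M\langle e,\tilde\sigma\rangle,$$

so $\tilde\sigma$ satisfies (2.7). From $M\|G\|_q\le\|f\|_q+\frac M2\|G\|_q$ we get $\|m(D)\tilde\sigma\|_q\le2\|f\|_q$. Since $|\sigma|\le\langle e,\tilde\sigma\rangle$, inequality (2.10) for $\tilde\sigma$ gives (2.2).

□

**Remark** The factor $q-1$ in (2.3) is decisive because the constant in (2.5) stays bounded as $q\to1$. The use of powers close to $1$ of a harmonic extension goes back to Stein and Weiss [16]. Inverting the symbol along a direction frozen at each point and scale is an idea present in Uchiyama [19].

# 3 Error bound and maximal monotonicity

We return to the setting of Section 1. Here $K$ is any nonvoid closed convex set satisfying (1.7), so that $\Gamma=K_\infty^\circ$ is elliptic. This cone may contain lines.

**Proposition 3.1** *There is $p_0\in[1,\infty[$, depending only on the cone $K_\infty\subset V$, such that for $p>p_0$ and some $c=c(K_\infty,p,\Omega)$,*

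$$\|\sigma\|_q\le c\|D^*\sigma\|,\quad\forall\sigma\in L^q(\Omega;\Gamma). \tag{3.1}$$

*If $K_\infty$ is a subspace, we may take $p_0=1$.*

**Proof** Let $\Pi(\xi)$ be the orthogonal projection on $V_\xi$. It is a real even symbol, and $\Gamma\cap\ker\Pi(\xi)=\{0\}$. Put $L=\Gamma\cap(-\Gamma)$ and $\Gamma_0=\Gamma\cap L^\perp$. Then $\Gamma=L+\Gamma_0$, and $\Gamma_0$ contains no line.

Since $\Pi(\xi)$ is injective on $L$, the orthogonal projection $\Pi_1(\xi)$ on $(\Pi(\xi)L)^\perp$ is a symbol. The symbol $m=\Pi_1\Pi$ vanishes on $L$ and satisfies (2.1) on $\Gamma_0$. Indeed, suppose $A\in\Gamma_0$ and $m(\xi)A=0$. Then $\Pi(\xi)(A-A')=0$ for some $A'\in L$. As $A-A'\in\Gamma$, we get $A=A'\in L\cap L^\perp=\{0\}$.

Extend $\sigma$ by zero and write $\sigma=\sigma^L+\sigma^0$, with values in $L$ and $\Gamma_0$. For $q<q_0$, Theorem 2.1 gives

$$\|\sigma^0\|_q\le c\|m(D)\sigma\|_q\le c'\|\Pi(D)\sigma\|_q.$$

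This step is void if $\Gamma=L$. The restriction of $\Pi(\xi)$ to $L$ has a left inverse which is a symbol, so

$$\|\sigma^L\|_q\le c\|\Pi(D)\sigma^L\|_q\le c'\big(\|\Pi(D)\sigma\|_q+\|\sigma^0\|_q\big).$$

It remains to bound $\|\Pi(D)\sigma\|_q$ by $\|D^*\sigma\|$. Let $\varphi$ be a $V$-valued Schwartz function whose Fourier transform vanishes near the origin; such functions are dense in $L^p(R^n;V)$. Then $\Pi(D)\varphi=D^kv$ for a real Schwartz function $v$. By the Poincaré inequality on a ball containing $\Omega$, there is a polynomial $\pi$ of degree less than $k$ with $\|v-\pi\|\le c\|\varphi\|_p$. Therefore

$$\int\langle\Pi(D)\sigma,\varphi\rangle=(D^*\sigma)(v-\pi)\le c\|D^*\sigma\|\,\|\varphi\|_p.$$

This proves (3.1), with $p_0$ conjugate to $q_0$.

□

**Proposition 3.2** *Let $p>p_0$. For every $f\in L^p(\Omega;V)$ there is $w\in H$ such that*

$$D^kw-f\in K_\infty\ \text{ a.e.},\qquad\|w\|\le c\|f\|_p. \tag{3.2}$$

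**Proof** With $c$ from (3.1), consider the convex set

$$Z=\{D^kw-r;\ \|w\|\le c,\ r\in L^p(\Omega;K_\infty)\}.$$

It is closed, because balls of $H$ are weakly compact. Suppose that $\|f\|_p\le1$ and $f\notin Z$. Then some $\sigma\in L^q(\Omega;V)$ satisfies $\int\langle\sigma,f\rangle>\sup_{y\in Z}\int\langle\sigma,y\rangle$. Finiteness of the supremum forces $-\sigma\in\Gamma$ a.e., and its value is then $c\|D^*\sigma\|$. Thus $\|\sigma\|_q>c\|D^*\sigma\|$, contrary to (3.1). So $Z$ contains the unit ball, and we conclude by homogeneity.

□

For any $K$ and $p$, we have $N\subset\partial I_C$, and $\partial I_C$ is maximal monotone. Hence $N$ is maximal monotone exactly when $N=\partial I_C$. This equality is also equivalent to the multipliers rule: one direction is the sum rule for $g+I_C$, and the other follows by taking $g$ linear.

We recall from Tiba [17] why (1.6) implies this equality. If $\ell\in\partial I_C(\bar u)$ and $M$ is a ball around $\bar u$, then

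$$\ell(u-\bar u)\le\|\ell\|\operatorname{dist}(u,C)\le\|\ell\|c_M^{-1}h(u),\quad\forall u\in M. \tag{3.3}$$

By convexity, $\ell\in\|\ell\|c_M^{-1}\partial h(\bar u)\subset N(\bar u)$.

**Theorem 3.1** *If (1.7) holds and $p>p_0$, then*

$$\operatorname{dist}(u,C)\le c\,h(u),\quad\forall u\in H. \tag{3.4}$$

*The operator $N$ is maximal monotone and the Lagrange multipliers rule holds.*

**Proof** Apply Proposition 3.2 to $f=\operatorname{proj}_K(D^ku)-D^ku$, for which $\|f\|_p=h(u)$. We get

$$D^k(u+w)\in\operatorname{proj}_K(D^ku)+K_\infty\subset K\quad\text{a.e.}$$

So $u+w\in C$, and (3.4) follows. The other assertions follow from (3.3).

□

# 4 Necessity

We now suppose that $K$ has interior points, and we show that one nonelliptic normal destroys the multipliers rule for large $p$.

**Theorem 4.1** *Let $\operatorname{int}K\ne\emptyset$, $z\in K$, and let $A\in N_K(z)\setminus\{0\}$ be orthogonal to $V_\xi$ for some $\xi\ne0$. Let $\bar u$ be a polynomial with $D^k\bar u=z$. There is $p_1\in[1,\infty[$, independent of $\Omega$, such that $N(\bar u)\ne\partial I_C(\bar u)$ for all $p>p_1$. If $N_K(z)$ is a half-line, we may take $p_1=1$.*

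**Proof** Put $\Gamma=N_K(z)$ and choose $y\in\operatorname{int}K-z\subset\operatorname{int}\Gamma^\circ$. Then $\langle A,y\rangle<0$, and we normalize $A$ so that $\langle A,y\rangle=-1$. We choose orthonormal coordinates in which $\xi$ is along the last axis and $[-2l,2l]^n\subset\Omega$ for some $l>0$. We write $x=(x',x_n)$ and $Q=\,]-1,1[^n$. Note that $n\ge2$, since $V_\xi=V$ when $n=1$.

Assume that $N(\bar u)=\partial I_C(\bar u)$. Then the convex cone $N(\bar u)=D^*L^q(\Omega;\Gamma)$ is closed. It is the union of the weakly compact sets

$$N_j=\{D^*\tau;\ \tau\in L^q(\Omega;\Gamma),\ \|\tau\|_q\le j\},\quad j=1,2,\dots$$

By Baire's theorem, there are $j$, $r>0$ and $\sigma_0\in L^q(\Omega;\Gamma)$ such that $N_j$ contains every point of $N(\bar u)$ at distance at most $r$ from $D^*\sigma_0$. So, for each $\sigma\in L^q(\Omega;\Gamma)$ with $D^*\sigma\ne0$, there is $\tau\in L^q(\Omega;\Gamma)$ with

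$$D^*\sigma_0+r\frac{D^*\sigma}{\|D^*\sigma\|}=D^*\tau,\qquad\|\tau\|_q\le j.$$

Let $u\in C_c^\infty(\Omega;R^d)$ be supported in a measurable set $E\subset\Omega$ and satisfy $y+D^ku\in\Gamma^\circ$. Then $\langle\tau,D^ku\rangle\le|\tau||y|$. Testing the last identity with $u$, we get

$$r\int\langle\sigma,D^ku\rangle\le\|D^*\sigma\|\Big(j|y||E|^{1/p}+\|\sigma_0\|_{L^q(E)}\|D^ku\|_p\Big). \tag{4.1}$$

This is also true when $D^*\sigma=0$.

Call $\varphi\in C_c^\infty(Q;R^d)$ *admissible* if $y+D^k\varphi\in\Gamma^\circ$ everywhere. For $\lambda>0$, let $\theta$ be the fraction of the volume of $Q$ on which $-\langle A,D^k\varphi\rangle\ge\lambda$. We claim that

$$\lambda\,\theta^{1/p}\le j|y||A|/r \tag{4.2}$$

for all admissible $\varphi$ and all $\lambda>0$.

Let $\eta>0$ be such that $l/\eta$ is an integer. Tile the slab $E=[-l,l]^{n-1}\times[-\eta,\eta]$ with cubes of side $2\eta$ and centres $x_i$, and put

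$$u(x)=\sum_i\eta^k\varphi\Big(\frac{x-x_i}\eta\Big).$$

The set $G=\{-\langle A,D^ku\rangle\ge\lambda\}\subset E$ has measure $\theta|E|$. Fix a nonnegative $\chi\in C_c^\infty(]-2l,2l[^{n-1})$ equal to $1$ on $[-l,l]^{n-1}$, and define

$$a(x)=\chi(x')1_{\{|x_n|\le\eta\}},\qquad\sigma=(a-1_G)A.$$

Since $a=1$ on $E$, the field $\sigma$ takes values in $\Gamma$. As $\int D^ku=0$, we also have

$$\int\langle\sigma,D^ku\rangle\ge\lambda\theta|E|.$$

Because $A\perp V_\xi$, the expression $\langle A,D^kv\rangle$ contains no term in $\partial_n^kv$. It is a linear combination of terms $\partial_iw$ with $i<n$, where $w$ is a derivative of order $k-1$ of a component of $v$. For $v\in H$, integration by parts in $x_i$ and the trace inequality on the sections $x_n=\text{const}$ give

$$\Big|\int a\,\partial_iw\Big|=\Big|\int_{|x_n|\le\eta}w\,\partial_i\chi\Big|\le c\eta\|w\|_{W^{1,1}(]-2l,2l[^n)}\le c'|E|\,\|v\|.$$

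Consequently $\|D^*\sigma\|\le|A|(\theta|E|)^{1/q}+c|E|$, with $c$ independent of $\eta$. Inserting these estimates in (4.1) and dividing by $|E|$, we find

$$r\lambda\theta\le\big(|A|\theta^{1/q}+c|E|^{1/p}\big)\big(j|y|+\|\sigma_0\|_{L^q(E)}\|D^k\varphi\|_\infty\big).$$

Letting $\eta\to0$ proves (4.2).

We contradict (4.2) by a simple version of the staircase constructions of Faraco [7]. Take $\psi\in C_c^\infty(Q;R^d)$ with $D^k\psi=y$ on $Q/2$. Since $y\in\operatorname{int}\Gamma^\circ$, the function $\varepsilon\psi$ is admissible for some $\varepsilon\in\,]0,1[$. For an integer $s\ge1$, let

$$\varphi(x)=\varepsilon\sum_{i=0}^{s-1}(1+\varepsilon)^i2^{-ik}\psi(2^ix).$$

On $2^{-i}Q\setminus2^{-i-1}Q$, $i<s$, we have

$$y+D^k\varphi(x)=(1+\varepsilon)^i\big(y+\varepsilon(D^k\psi)(2^ix)\big)\in\Gamma^\circ.$$

On $2^{-s}Q$, we have $y+D^k\varphi=(1+\varepsilon)^sy$. Thus $\varphi$ is admissible, and for $\lambda=(1+\varepsilon)^s-1$ we have $\theta\ge2^{-ns}$. As $s\to\infty$, this contradicts (4.2) whenever

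$$p>p_1=\frac{n\log2}{\log(1+\varepsilon)}.$$

Finally, suppose that $\Gamma$ is a half-line. Admissibility now means $-\langle A,D^k\varphi\rangle\ge-1$. The spaces $V_\zeta$ span $V$, so there are $b$ and $\zeta\neq0$ with $\langle A,b\otimes\zeta^{\otimes k}\rangle=-1$. Given $\lambda\ge1$, choose a smooth $1$-periodic function $\gamma$ such that $\gamma^{(k)}\ge-1/2$ everywhere and $\gamma^{(k)}\ge\lambda+1$ on an interval of length $1/(10\lambda)$. Take $\chi_0\in C_c^\infty(Q;[0,1])$ equal to $1$ on $Q/2$, and put

$$\varphi(x)=\omega^{-k}\chi_0(x)\gamma(\omega\,\zeta\cdot x)\,b.$$

Then $-\langle A,D^k\varphi\rangle=\chi_0\gamma^{(k)}(\omega\,\zeta\cdot x)+O(1/\omega)$ uniformly. For large $\omega$, the function $\varphi$ is admissible and $\theta\ge2^{-n}/(20\lambda)$. As $\lambda\to\infty$, this contradicts (4.2) for every $p>1$.

□

**Theorem 4.2** *Let $K\subset V$ be closed and convex, with $\operatorname{int}K\ne\emptyset$ and $\mathcal N(K)$ closed. There is $p_K<\infty$ such that, for every $p\in\,]p_K,\infty[$ and every nonvoid bounded open set $\Omega$, the following are equivalent:*

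*(i) $K$ satisfies the ellipticity condition (1.7);*

*(ii) Robinson's condition $D^kH-L^p(\Omega;K)=L^p(\Omega;V)$ holds;*

*(iii) the global error bound (3.4) holds;*

*(iv) Tiba's condition (1.6) holds;*

*(v) $N$ is maximal monotone;*

*(vi) the Lagrange multipliers rule holds.*

**Proof** For every $p$, (iii) implies (iv), and we saw in Section 3 that (iv) implies (v) and that (v) is equivalent to (vi). Under (ii), the chain rule $\partial(F\circ D^k)=D^*\circ\partial F\circ D^k$ holds for the indicator function $F$ of $L^p(\Omega;K)$, Zălinescu [20, Theorem 2.8.3]. Hence (ii) also implies (v).

If (i) holds, take $p_K=p_0$. Theorem 3.1 gives (iii). Proposition 3.2, applied to $f+z$ with a fixed $z\in K$, gives (ii). So all six assertions are true.

If (i) fails, the cone $K_\infty^\circ=\mathcal N(K)$ is not elliptic, and Theorem 4.1 applies. Take $p_K=p_1$. Then (v) fails, so all six assertions are false.

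□

**Remark** If in addition the boundary of $K$ is of class $C^1$ and $K_\infty$ is a subspace, the proof gives $p_K=1$. The fifth example of Section 6 shows that $p_K=1$ is not possible in general.

# 5 Slater condition and lower order terms

Let $S:H\to L^p(\Omega;V)$ be linear and compact, and let $b\in L^p(\Omega;V)$. We replace (1.2) by

$$Gu:=D^ku+Su+b\in K\quad\text{a.e. in }\Omega. \tag{5.1}$$

On a Lipschitz domain, $S$ may be any differential operator of order less than $k$ with bounded coefficients. We denote the feasible set by $\tilde C$ and put $\tilde h(u)=\|\operatorname{dist}(Gu,K)\|_p$.

**Theorem 5.1** *Assume (1.7) and $p>p_0$. Suppose that there are $\hat u\in H$ and $\delta>0$ such that $K$ contains the closed ball of centre $G\hat u(x)$ and radius $\delta$, for a.e. $x$. Then*

$$\operatorname{dist}(u,\tilde C)\le c\,(1+\|u-\hat u\|)\,\tilde h(u),\quad\forall u\in H. \tag{5.2}$$

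*For every solution $\bar u$ of (1.1), (5.1), there is $\sigma\in L^q(\Omega;V)$ such that*

$$0\in\partial g(\bar u)+D^*\sigma+S^*\sigma,\qquad\sigma(x)\in N_K(G\bar u(x))\ \text{ a.e.}$$

**Proof** Let $f$ and $w$ be as in (3.2). The operator $S$ is compact and $L^\infty$ is dense in $L^p$. Hence there is $M>0$, independent of $f$, for which we can write

$$Sw=f^\flat-f_1,\qquad\|f^\flat\|_\infty\le M\|f\|_p,\qquad\|f_1\|_p\le\tfrac12\|f\|_p.$$

Thus $(D^k+S)w\in f-f_1+f^\flat+K_\infty$ a.e. We repeat the construction with $f_1$ in place of $f$, continue in this way and sum the series. Renaming the sums $w$ and $f^\flat$, we obtain

$$(D^k+S)w\in f+f^\flat+K_\infty,\qquad\|w\|\le2c\|f\|_p,\qquad\|f^\flat\|_\infty\le2M\|f\|_p.$$

For $u\notin\tilde C$, take $f=\operatorname{proj}_K(Gu)-Gu$. Then $G(u+w)-f^\flat\in K$ a.e. Put

$$\beta=2M\tilde h(u),\qquad t=\frac\beta{\beta+\delta},\qquad v=(1-t)(u+w)+t\hat u.$$

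We have

$$Gv=(1-t)\big(G(u+w)-f^\flat\big)+t\Big(G\hat u+\frac\delta\beta f^\flat\Big)\in K\quad\text{a.e.}$$

Since $\|v-u\|\le\|w\|+(\beta/\delta)\|u-\hat u\|$, we get (5.2). The last assertion follows from the argument (3.3) and the chain rule for $\tilde h$.

□

**Remark** The convex combination with $\hat u$ is the classical argument of Robinson [11] and Tiba [17, Theorem 4.1]. By itself, it controls the distance to $\tilde C$ by the $L^\infty$ norm of the violation, and it leads to finitely additive multipliers. Ellipticity is what allows the $L^p$ norm and gives multipliers in $L^q$.

# 6 Examples and applications

We suppose $n\ge2$ throughout this section.

**Example** Consider finitely many differential inequalities $\langle A_i,D^ku\rangle\le1$, where $0$ is not in the convex hull of the $A_i$. The normals form the cone generated by the $A_i$. By Gordan's alternative, (1.7) becomes

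$$\forall\xi\ne0,\ \exists a\in R^d:\quad\langle A_i,a\otimes\xi^{\otimes k}\rangle<0\quad\text{for all }i.$$

So, for large $p$, the multipliers rule holds exactly when the symbols satisfy the Mangasarian–Fromovitz condition at every frequency. It holds for the system

$$\Delta^2u\le1,\qquad\sum_i\partial_i^4u\le1,$$

and it fails if the second inequality is replaced by $\sum_i\partial_i^4u\ge-1$.

**Example** Let $d=1$, $k=2$, and let $K\ne V$ be as in Theorem 4.2. A symmetric matrix is orthogonal to no $V_\xi$ exactly when it is definite. An elliptic convex cone containing matrices of both signs must be a line, because every segment joining two such matrices has to pass through zero. So (1.7) holds in just three cases: all nonzero normals are positive definite, all are negative definite, or $K$ is a slab with a definite normal. In particular, the convexity constraint $D^2u\ge0$ satisfies neither (1.6) nor the multipliers rule for large $p$. In this second order scalar case, sufficiency can also be derived from the estimates of Caffarelli [4].

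**Example** Let $k=1$, $d=n$ and $\kappa>0$, and consider the dilatancy constraint of Drucker–Prager type

$$\operatorname{div}u\ge\kappa\,|\operatorname{dev}Du|,$$

where $\operatorname{dev}$ denotes the traceless symmetric part. The normals are the nonnegative multiples of $\kappa Z-I$, with $Z$ symmetric, traceless and $|Z|\le1$. Here ellipticity means that the nonzero normals are invertible. The eigenvalues of these matrices $Z$ fill the interval $|s|\le\sqrt{(n-1)/n}$. Hence, for large $p$, stresses in $L^q$ exist as multipliers for all objectives if and only if $\kappa^2<n/(n-1)$.

**Example** Let $k=d=1$, and let $K\ne R^n$ be any closed convex set with interior points. Its boundary has a point where the normal cone is a half-line, and every vector is orthogonal to some $\xi\ne0$. By Theorem 4.1, the constraint $\nabla u\in K$ satisfies neither the multipliers rule nor (1.6), for any $p\in\,]1,\infty[$. This may be compared with the theorem of Brezis [3], which gives a bounded multiplier for $|\nabla u|\le1$ in the Dirichlet torsion problem with a constant load.

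**Example** Some restriction on $p$ is needed in Theorem 4.2. Let $k=1$, $n=d=2$, $0\in\Omega$ and $1<\gamma<2$. Let $\Gamma$ be the cone of positive semidefinite symmetric matrices with $\lambda_{\min}\ge(\gamma-1)\lambda_{\max}$. The cone $K=\Gamma^\circ$ has interior points and satisfies (1.7). The fields

$$\sigma_\varepsilon=\operatorname{cof}D^2(\varepsilon^2+|x|^2)^{\gamma/2},\quad0<\varepsilon<1,$$

are divergence free and take values in $\Gamma$. Let $\chi\in C_c^\infty(\Omega)$ be nonnegative and equal to $1$ near $0$. Integration by parts shows that $D^*(\chi\sigma_\varepsilon)$ is bounded in $H^*$.

If (ii) holds, each $f\in L^p(\Omega;V)$ can be written as $D^ku-r$ with $r\in K$ a.e. Then $\int\langle\chi\sigma_\varepsilon,f\rangle\ge-c\|u\|$, and the uniform boundedness principle bounds $\chi\sigma_\varepsilon$ in $L^q$. But $\|\chi\sigma_\varepsilon\|_q\to\infty$ as $\varepsilon\to0$ when $(2-\gamma)q\ge2$. So (ii) fails for $1<p\le2/\gamma$.

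**Example** We end with a control problem with a pointwise mixed constraint:

$$\text{Minimize }L(y,u) \tag{6.1}$$

subject to

$$\mathcal Ay=\mathcal Bu+f,\qquad D^ku+\mathcal Ey\in K\ \text{ a.e. in }\Omega. \tag{6.2}$$

The control $u$ lies in $H$ and the state $y$ in a Hilbert space $Y$. We assume that $L$ is convex and continuous and that $f\in Y^*$. The operators are linear, with $\mathcal A:Y\to Y^*$ an isomorphism, $\mathcal B:H\to Y^*$ bounded and $\mathcal E:Y\to L^p(\Omega;V)$ compact.

Suppose that (1.7) holds, that $p>p_0$, and that some admissible pair satisfies the constraint with a uniform margin $\delta>0$. Theorem 5.1 applies with $S=\mathcal E\mathcal A^{-1}\mathcal B$ and $b=\mathcal E\mathcal A^{-1}f$. For every optimal pair $[\bar y,\bar u]$, it gives $[\eta_1,\eta_2]\in\partial L(\bar y,\bar u)$, an adjoint state $\pi\in Y$ and a function $\sigma\in L^q(\Omega;V)$ such that

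$$\begin{aligned}
&\mathcal A^*\pi=\eta_1+\mathcal E^*\sigma,\\
&\eta_2+\mathcal B^*\pi+D^*\sigma=0,\\
&\sigma(x)\in N_K\big(D^k\bar u(x)+\mathcal E\bar y(x)\big)\quad\text{a.e. in }\Omega.
\end{aligned}$$

In contrast with the control application in [17], no interior point in the topology of $Y\times H$ is assumed.
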